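\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vh}{\widehat V}
\newcommand{\Qh}{\widehat Q}
\newcommand{\out}{\pi^{\mathrm{out}}}
\newcommand{\PG}{R$^2$PG}
\newcommand{\DP}{R$^2$DP}
\newcommand{\su}{\mathsf u}
\newcommand{\sv}{\mathsf v}
\allowdisplaybreaks

\title{\bfseries Duple Perturbation Robustness without Bias in Low-rank MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $(\xi,\eta)$-ambiguity sets of Hu, Ma, Dai and Li model errors in both the features and the factors of a low-rank Markov decision process (MDP). The known planning guarantee for this model contains a bias that further computation does not reduce. We give an algorithm with no bias. For arbitrary radii, it finds an $\epsilon$-optimal policy in $SA\,(N\kappa/\epsilon)^{O(d)}$ operations. Here $SA$ counts state-action pairs, $d$ is the feature dimension, $N$ bounds the horizon and the norms, and $\kappa$ is a condition number of an optimal policy, finite outside a degenerate collinear case. Under standard complexity assumptions, the exponent has the optimal order and the dependence on conditioning is necessary. We also reduce the bias of the original policy gradient algorithm to a term caused by feature perturbation, and prove that no polynomial-time algorithm improves this term by any constant factor unless $\mathsf{NP}=\mathsf{RP}$.
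\end{abstract}

\section{Introduction}

A policy is often computed in one model and deployed in another. Robust MDPs guard against the difference by evaluating policies pessimistically \cite{iyengar,nilim}, and low-rank structure keeps the description of the dynamics small \cite{jin}. Hu et al.\ \cite{hu} combine the two in a model where, at step $h$, an adversary moves the $Q$-factor by at most $R_{\xi,h}$ and the mean feature by at most $R_{\eta,h}$.

Let $J$ be the resulting robust value. Their main theorem states that $K$ iterations of their algorithm \PG{} give
\begin{equation}\label{eq:old}
\E[J^*-J(\out)]\le\sqrt{\frac{2H^4\log A}{K}}+b,\qquad
b:=\sum_{h=1}^H\Big(2R_{\xi,h}(1+R_{\eta,h})+6R_{\eta,h}\sqrt d\Big).
\end{equation}
The bias $b$ does not decrease with $K$. It is also larger than their bound on the entire difference between nominal and robust values, so \eqref{eq:old} does not certify any gain over nominal planning. They leave asymptotically accurate planning as future work. This raises the following question:
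\begin{center}\itshape
Can the bias be \textbf{removed}, and how much of it can be removed in \textbf{polynomial time}?
\end{center}
We address both parts, for the objective of \cite{hu} without modification.
\begin{itemize}
\item We design \DP, which has no bias and is a fully polynomial approximation scheme for fixed rank and bounded condition number (Theorem~\ref{thm:dp}). It needs no coverage assumption and no restriction on the radii. Its exponent $O(d)$ is optimal, and its dependence on conditioning cannot be dropped (Theorem~\ref{thm:cost}).
\item For \PG{} itself, we replace $b$ by $B=\sum_hR_{\eta,h}D_h$, where $D_h$ is the diameter of the set of $Q$-factors (Theorem~\ref{thm:pg}). When $b\le H$, we have $B\le4\sqrt d\sum_hR_{\eta,h}$, a bound free of the factor radii.
\item We show that polynomial time suffices neither for bias $(1-\theta)B$, for any fixed $\theta>0$, nor for bias $\frac1{10}\sqrt d\sum_hR_{\eta,h}$, unless $\mathsf{NP}=\mathsf{RP}$ (Theorem~\ref{thm:hard}).
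\end{itemize}

\subsection{Related Work}

\paragraph{Robust MDPs.}
We know of no earlier improvement of \eqref{eq:old} with feature perturbation. Factor-matrix models are tractable but keep the features fixed \cite{goyal}. For general coupled transition uncertainty, policy evaluation is hard \cite{wiesemann}, and policy optimization can be hard even when evaluation is easy \cite{kitamura}. These results concern the minimum return over a set of MDPs. They do not apply to $J$, whose adversary solves a separate program at each step against the \emph{nominal} occupancy.

\paragraph{Reward robustness and concave utilities.}
When $R_{\eta,h}\equiv0$, the objective is a return penalized by norms of the feature occupancies. Gadot et al.\ \cite{gadot} prove this equivalence and global convergence for tabular reward uncertainty. Natural policy gradient for concave utilities with linear features is analyzed in \cite{lin}. We do not regard this special case as new. The proof of Theorem~\ref{thm:pg} uses the same linearization and the statewise regret argument of \cite{evendar}. Feature perturbation takes $J$ outside this class, because $J$ then depends on the values of states that the policy never visits.

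\paragraph{Approximation schemes and hardness.}
Dynamic programming over nets with approximate consistency between neighbors was used for matrix product states in \cite{aharonov,schuch}. We adapt that idea, and the additional work is to control the nonconvex inner programs and the propagation of their errors. Our first reduction uses the conflict graph of \cite{fglss}. Our second is in the spirit of the clique reductions for norm maximization and zonotope containment \cite{knauer,froese}.

\section{Preliminaries}

\paragraph{Notations.}
Unmarked norms are Euclidean, $[n]=\{1,\dots,n\}$, and $e_i$ is the $i$th basis vector.

\paragraph{Low-rank MDPs.}
The nominal MDP is known. It has $S$ states, $A\ge2$ actions, horizon $H$ and initial distribution $\rho$, with
\[
P_h(s'|s,a)=\ip{\phi_h(s,a)}{\mu_h(s')},\qquad r_h(s,a)=\ip{\phi_h(s,a)}{\nu_h}\in[0,1]
\]
for vectors in $\mathbb R^d$. Policies are Markov, and may be randomized and nonstationary. Let $\rho_h^\pi$ be the nominal law of $s_h$, and write
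\[
\mu_hf=\sum_sf(s)\mu_h(s),\qquad \phi_h^\pi(s)=\sum_a\pi_h(a|s)\phi_h(s,a),\qquad x_h^\pi=\sum_s\rho_h^\pi(s)\phi_h^\pi(s).
\]
The first assumption below is in force throughout. The second is that of \cite{hu}.

\begin{assumption}\label{as:1}
$\|\phi_h(s,a)\|\le1$, $\|\nu_h\|\le\sqrt d$, and $\|\mu_hf\|\le M\|f\|_\infty$ for all $f$.
\end{assumption}
\begin{assumption}\label{as:2}
$\|\phi_h(s,a)\|\le1$, $\|\nu_h\|\le\sqrt d$, and $\|\mu_hV\|\le\sqrt d$ whenever $0\le V\le H$.
\end{assumption}

Splitting $f$ into positive and negative parts shows that Assumption~\ref{as:2} gives $M=2\sqrt d/H$. The normalization of \cite{jin} corresponds to $M=\sqrt d$. Since $\ip{x_h^\pi}{\mu_h\mathbf1}=1$, we always have $1/M\le\|x_h^\pi\|\le1$.

\paragraph{Robust values.}
Following \cite{hu}, set $\Vh_{H+1}^\pi=0$ and, for $h=H,\dots,1$,
\begin{gather}
\omega_h^\pi=\nu_h+\mu_h\Vh_{h+1}^\pi,\qquad
(\xi_h^\pi,\eta_h^\pi)\in\operatorname*{arg\,min}_{\|\xi\|\le R_{\xi,h},\ \|\eta\|\le R_{\eta,h}}\ip{x_h^\pi+\eta}{\omega_h^\pi+\xi},\label{eq:inner}\\
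\Qh_h^\pi(s,a)=\ip{\phi_h(s,a)+\eta_h^\pi}{\omega_h^\pi+\xi_h^\pi},\qquad
\Vh_h^\pi(s)=\sum_a\pi_h(a|s)\Qh_h^\pi(s,a).\notag
\end{gather}
Ties are broken by an arbitrary fixed rule. Put $J(\pi)=\E_{s\sim\rho}\Vh_1^\pi(s)$ and $J^*=\sup_\pi J(\pi)$. We abbreviate $y_h^\pi=x_h^\pi+\eta_h^\pi$ and $w_h^\pi=\omega_h^\pi+\xi_h^\pi$, and omit indices that are clear. Each perturbation is a best response to the other, so
\begin{equation}\label{eq:br}
\ip{\xi}{y}=-R_\xi\|y\|,\qquad\ip{\eta}{w}=-R_\eta\|w\|.
\end{equation}

\paragraph{The \PG{} algorithm.}
Starting from the uniform policy $\pi^1$, it sets $\pi_h^{k+1}(a|s)\propto\pi_h^k(a|s)\exp(\alpha\Qh_h^{\pi^k}(s,a))$ and outputs a uniformly random one of $\pi^1,\dots,\pi^K$.

\section{Structure of the Robust Value}

\subsection{The Challenge of Feature Perturbation}

The robust value splits into terms that each involve only two $d$-dimensional vectors.

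\begin{lemma}\label{lem:dec}
$\Qh^\pi$ is the $Q$-function of $\pi$ under the nominal transitions and the rewards $\widetilde r_h^{\,\pi}=\ip{\phi_h}{\nu_h+\xi_h^\pi}+\ip{\eta_h^\pi}{w_h^\pi}$. Moreover,
\[
J(\pi)=\sum_h\ell_h(x_h^\pi,\omega_h^\pi),\qquad
\ell_h(x,\omega):=\min_{\|\xi\|\le R_{\xi,h},\,\|\eta\|\le R_{\eta,h}}\big\{\ip{x}{\nu_h+\xi}+\ip{\eta}{\omega+\xi}\big\}.
\]
The function $\ell_h$ is $(\sqrt d+R_{\xi,h})$-Lipschitz in $x$ and $R_{\eta,h}$-Lipschitz in $\omega$.
\end{lemma}

The vectors $x_h$ evolve forward in time. The vectors $\omega_h$ evolve backward, and depend on the later $x_\tau$ through the minimizers of \eqref{eq:inner}. Ordinary backward induction is therefore unavailable, and errors in these minimizers affect all earlier steps.

\subsection{Sensitivity of the Inner Program}

We measure this effect by the \emph{sensitivity}
\[
\chi_h(\pi):=\frac{R_{\xi,h}R_{\eta,h}}{\max\{0,\ \|y_h^\pi\|\|w_h^\pi\|-R_{\xi,h}R_{\eta,h}\}}\in[0,\infty],
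\]
with $\chi_h(\pi):=0$ when $R_{\xi,h}R_{\eta,h}=0$. For positive radii, finite sensitivity says that the Lagrangian of \eqref{eq:inner} is strictly convex. This is the strict form of the usual certificate for two quadratic constraints \cite{beck}.

\begin{proposition}\label{prop:chi}
Let $x=x_h^\pi$, $\omega=\omega_h^\pi$ and
\[
G=\max\Big\{\sqrt{\|x\|^2\|\omega\|^2-\ip x\omega^2},\ \ \|x\|\|\omega\|-R_{\eta,h}\|\omega\|-R_{\xi,h}\|x\|\Big\}.
\]
If $G>0$, then $\chi_h(\pi)\le R_{\xi,h}R_{\eta,h}/G$.
\end{proposition}

Thus the sensitivity can be infinite only if $x$ and $\omega$ are exactly collinear and, in addition, the relative radii $R_\eta/\|x\|$ and $R_\xi/\|\omega\|$ sum to at least one. Appendix~\ref{app:structure} proves both results of this section.

\section{\DP: Representation Robust Dynamic Programming}

\subsection{Algorithm Design}

The inputs are an accuracy $\epsilon\in(0,1]$ and sensitivity budgets $\chi_1,\dots,\chi_H\in[0,\infty)$. Define
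\begin{gather*}
N=\max_h\{2,H,M,\sqrt d,1+R_{\xi,h},1+R_{\eta,h}\},\qquad L_h=R_{\eta,h}+8(1+R_{\eta,h})\chi_h,\\
\kappa=\prod_h(1+ML_h),\qquad W=\lceil3N^4\kappa\rceil,\qquad\delta=\frac{\epsilon}{7W^3},\qquad\zeta=\frac{\delta}{W^2}.
\end{gather*}

\paragraph{Nodes.}
We enumerate solutions of the inner program and recover the data from them. A \emph{node} at step $h$ is a tuple $z=(p,u,q,v)$, with $p,q\in(0,2W]$ and unit vectors $u,v$, such that
\begin{equation}\label{eq:node}
(1+\chi_h)R_{\xi,h}R_{\eta,h}\le\chi_hpq,\qquad R_{\xi,h}\le2MWp.
\end{equation}
It encodes
\[
\xi(z)=-R_{\xi,h}u,\quad\eta(z)=-R_{\eta,h}v,\quad w(z)=qv,\quad x(z)=pu-\eta(z),\quad\omega(z)=qv-\xi(z),
\]
and has \emph{weight} $\ip{x(z)}{\nu_h+\xi(z)}-R_{\eta,h}q$. Layer $h$ consists of the nodes with $p,q\in\zeta\mathbb N$ and $u,v$ in a fixed $\zeta$-net of the sphere. Layer $0$ is a single root.

\paragraph{Edges.}
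For a decision rule $\pi_h$ and a node $z$ at step $h$, put
\[
F_h^\pi x=\sum_s\ip{x}{\mu_{h-1}(s)}\phi_h^\pi(s),\qquad V_z^\pi(s)=\ip{\phi_h^\pi(s)}{w(z)}-R_{\eta,h}q.
\]
The \emph{residual} between nodes $z^-$ and $z$ at steps $h-1$ and $h$ is
\begin{equation}\label{eq:res}
\big(x(z)-F_h^\pi x(z^-),\ \ \omega(z^-)-\nu_{h-1}-\mu_{h-1}V_z^\pi\big)\in\mathbb R^{2d}.
\end{equation}
For $h=1$ it is $x(z)-\sum_s\rho(s)\phi_1^\pi(s)$. With both nodes fixed, the residual is affine in $\pi_h$, so testing an edge is a convex problem.

\begin{algorithm}[ht]
\caption{\DP}\label{alg}
\begin{algorithmic}[1]
\For{$h\in[H]$, $z^-$ in layer $h-1$, and $z$ in layer $h$}
\State Minimize the squared residual over $\pi_h$ by $\lceil2W^4/\delta^2\rceil$ Frank--Wolfe steps.
\State If the final residual has norm at most $2\delta$, add the edge $(z^-,z)$ with label $\pi_h$.
\EndFor
\State Find a path of maximum total weight from the root to a node $z_H$ with $\|\omega(z_H)-\nu_H\|\le\delta$.
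\State \Return its sequence of labels $\out$ (any policy if there is no such path).
\end{algorithmic}
\end{algorithm}

We call the paths considered in the last search \emph{complete}.

\subsection{Computational Considerations}\label{sec:cost}

On a compact convex set of diameter $\Gamma$, $t$ Frank--Wolfe steps minimize $\|\cdot\|^2$ to within $4\Gamma^2/(t+2)$ \cite[Theorem~1]{jaggi}. The set of residuals has diameter at most $2M(\|x(z^-)\|+\|w(z)\|)\le10MW\le W^2$, and at most $2$ when $h=1$. Hence the algorithm adds every edge for which some rule has residual at most $\delta$.

Each step chooses one action per state and costs $O(SAd)$ operations. A $\zeta$-net of size $(O(\sqrt d/\zeta))^d$ is obtained from a grid by inverse stereographic projection onto each hemisphere, and its points are rational. Each layer thus has $(W/\epsilon)^{O(d)}$ nodes, and the best path is found layer by layer. The total cost is $SA(W/\epsilon)^{O(d)}$ arithmetic operations. No semidefinite program is solved.

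\section{Theoretical Analysis}

\subsection{Convergence without Bias}

\begin{theorem}[Convergence]\label{thm:dp}
Under Assumption~\ref{as:1}, for arbitrary radii, Algorithm~\ref{alg} uses $SA\,(N\kappa/\epsilon)^{O(d)}$ arithmetic operations and returns a single Markov policy with
\[
J(\out)\ge J(\pi)-\epsilon\qquad\text{for every $\pi$ such that $\chi_h(\pi)\le\chi_h$ for all $h$.}
\]
\end{theorem}

The condition concerns only the comparator. If some optimal policy has finite sensitivities, then running the algorithm with $\chi_h=j$ and $\epsilon=1/j$ gives $J^*-J(\out)\le1/j$ for all large $j$. The budgets can often be set in advance.

\begin{corollary}\label{cor}
Suppose $M\sum_hR_{\eta,h}\le1/3$, as holds under Assumption~\ref{as:2} when $b\le H$. Suppose also that an optimal policy has $\|\omega_h\|\ge2R_{\xi,h}$ for all $h$. Then $\chi_h=3MR_{\eta,h}$ gives $J^*-J(\out)\le\epsilon$ with $\kappa\le e^{11M}$. If $R_{\xi,h}\equiv0$, then $\chi_h=0$ gives the same with $\kappa\le e^{1/3}$.
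\end{corollary}

\paragraph{Proof sketch.}
There are three steps, proved in full in Appendix~\ref{app:dp}.

\emph{Step 1: Stability of the inner program.} A node solves its own program, and nearby programs have nearby solutions.

\begin{lemma}\label{lem:stab}
For a node $z$ at step $h$, the pair $(\xi(z),\eta(z))$ solves the inner program with data $(x(z),\omega(z))$. Hence $z$ has weight $\ell_h(x(z),\omega(z))$. Any solution $(\xi',\eta')$ for other data $(x',\omega')$ satisfies
\[
\|\xi'-\xi(z)\|\le20(1+\chi_h)MW\|x'-x(z)\|+8\chi_h\|\omega'-\omega(z)\|.
\]
\end{lemma}

\emph{Step 2: From policies to paths.} We round the comparator's evaluation to the grid.

\begin{lemma}\label{lem:round}
If $\chi_h(\pi)\le\chi_h$ for all $h$, some complete path has weight at least $J(\pi)-\delta$.
\end{lemma}

\emph{Step 3: From paths to policies.} We propagate errors through the stochastic nominal kernel, which avoids losing a factor $M$ at every step.

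\begin{lemma}\label{lem:sound}
If $\pi$ labels a complete path, then $J(\pi)$ is within $6W^3\delta$ of the weight of that path.
\end{lemma}

\subsection{The Optimal Bias in Polynomial Time}

Let $D_h=\sup_{\pi,\pi'}\|\omega_h^\pi-\omega_h^{\pi'}\|$, $B=\sum_hR_{\eta,h}D_h$ and $\sigma=H+2\sum_hR_{\xi,h}$.

\begin{theorem}[Bias of \PG]\label{thm:pg}
For all radii and all $\alpha>0$, \PG{} satisfies
\[
\E[J^*-J(\out)]\le\frac{H\log A}{\alpha K}+\frac{\alpha H\sigma^2}{8}+B.
\]
Under Assumption~\ref{as:2} with $b\le H$, the step size $\alpha=\sqrt{2\log A/(KH^2)}$ of \cite{hu} gives
\[
\E[J^*-J(\out)]\le\sqrt{\frac{2H^4\log A}{K}}+B,\qquad B\le4\sqrt d\sum_hR_{\eta,h}.
\]
\end{theorem}

When $b>H$, the bound \eqref{eq:old} exceeds the whole range of nominal values. The proof in \cite{hu} takes the robust $Q$-values to lie in $[0,H]$, which we do not assume. If they do, our proof gives the second bound for all radii, with $2$ in place of $4$.

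\begin{theorem}[Optimality of the bias]\label{thm:hard}
Fix $H\ge3$ and $\theta\in(0,1)$. There is $\epsilon_0>0$ such that, unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm guarantees
\[
\E[J^*-J(\out)]\le\max\Big\{(1-\theta)B,\ \tfrac1{10}\sqrt d\sum_hR_{\eta,h}\Big\}+\epsilon_0.
\]
This holds even under Assumption~\ref{as:2} with $b\le H$, $R_{\xi,h}\equiv0$ and equal feature radii.
\end{theorem}

The reduction exploits the penalty $R_\eta\|\omega_h\|$, which favors low values at unvisited states while the return favors high values at visited ones. When the two kinds of state share successors, a Markov policy must solve a constraint satisfaction problem. Appendix~\ref{app:bias} proves both theorems.

\subsection{The Cost of Removing the Bias}

\begin{theorem}[Limits on the running time]\label{thm:cost}
Let $|I|$ be the length of the input.
\begin{enumerate}
\item Under the Exponential Time Hypothesis (ETH), no algorithm finds an $\epsilon$-optimal policy in time $f(d)(|I|/\epsilon)^{o(d)}$ for any computable $f$. This holds even under Assumption~\ref{as:2} with $H=3$, $b\le H$ and $R_{\xi,h}\equiv0$, where $\kappa\le e^{1/3}$ suffices.
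\item Without a bound on the sensitivity, finding a $\frac1{10}$-optimal policy is $\mathsf{NP}$-hard under Assumption~\ref{as:1} with $d=6$ and $M=\sqrt6$. This holds even if all sensitivities are finite and the radii are at most $1$ and vanish for $h\ge3$.
\end{enumerate}
\end{theorem}

The first part matches the exponent in Theorem~\ref{thm:dp}. The second shows that its running time cannot hold with the terms $\chi_h$ deleted from $\kappa$, unless $\mathsf P=\mathsf{NP}$. Appendix~\ref{app:cost} contains the proofs.

\section{Conclusion}

Planning with $(\xi,\eta)$-ambiguity sets can be done without bias, in time with exponent $\Theta(d)$, whenever an optimal policy has finite sensitivity. In polynomial time the best multiple of $B$ that can be guaranteed is $B$ itself, and \PG{} attains it.

Theorem~\ref{thm:dp} does not cover comparators of infinite sensitivity. The grids of \DP{} are also too large for practical use, and we report no experiments. Sample-based versions, and coverage conditions that allow time polynomial in $d$, remain to be found.

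\appendix

\section{Structure of the Robust Value}\label{app:structure}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Expanding the definition gives $\Qh_h^\pi=\widetilde r_h^{\,\pi}+P_h\Vh_{h+1}^\pi$, the nominal Bellman equation. Hence
\[
J(\pi)=\sum_h\big(\ip{x_h}{\nu_h+\xi_h}+\ip{\eta_h}{\omega_h+\xi_h}\big).
\]
The objective defining $\ell_h$ differs from that in \eqref{eq:inner} by the constant $\ip{x}{\nu_h-\omega}$, so the two have the same minimizers. Finally, $\ell_h$ is a minimum of affine functions with the stated Lipschitz constants.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chi}]
Assume $R_\xi R_\eta>0$, and let $p=\|y\|$ and $q=\|w\|$. We show that $pq-R_\xi R_\eta$ is at least each positive term in $G$.

If the second term is positive, then $\|x\|>R_\eta$ and $\|\omega\|>R_\xi$. The claim follows from $pq\ge(\|x\|-R_\eta)(\|\omega\|-R_\xi)$.

If the first is positive, then $x$ and $\omega$ are linearly independent. Were $y=0$, the pair $(0,\eta)$ would also be a minimizer, and \eqref{eq:br} would make $\eta=-x$ collinear with $\omega$. So $p>0$, and symmetrically $q>0$. With $u=y/p$ and $v=w/q$, \eqref{eq:br} gives $\xi=-R_\xi u$ and $\eta=-R_\eta v$. Therefore
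\begin{equation}\label{eq:polar}
x=pu+R_\eta v,\qquad\omega=R_\xi u+qv,\qquad\det(x,\omega)=(pq-R_\xi R_\eta)\det(u,v),
\end{equation}
where $u,v$ span the plane of $x,\omega$ and determinants are taken in that plane.

Reflect both $\xi$ and $\eta$ in the hyperplane orthogonal to a unit vector $n$. This preserves feasibility and $\ip\xi\eta$. With $s=\ip nu$ and $t=\ip nv$, the objective changes by
\[
2R_\xi s\ip nx+2R_\eta t\ip n\omega=2\big(R_\xi ps^2+2R_\xi R_\eta st+R_\eta qt^2\big).
\]
The change is nonnegative and $(s,t)$ takes every direction, so $pq\ge R_\xi R_\eta$. Now \eqref{eq:polar} gives $pq-R_\xi R_\eta\ge|\det(x,\omega)|$, which is the first term.
\end{proof}

\section{Analysis of \DP}\label{app:dp}

\subsection{Stability of the Inner Program}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Omit $z$ and $h$. For feasible $(\xi',\eta')$, put $\Delta_\xi=\xi'-\xi$ and $\Delta_\eta=\eta'-\eta$. Its excess objective at $(x,\omega)$ is
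\[
\mathcal E=\ip{pu}{\Delta_\xi}+\ip{qv}{\Delta_\eta}+\ip{\Delta_\xi}{\Delta_\eta}.
\]
For positive radii, let $\beta_\xi=p/R_\xi$ and $\beta_\eta=q/R_\eta$. Expanding $\|\xi'\|^2\le\|\xi\|^2$ and $\|\eta'\|^2\le\|\eta\|^2$ gives
\begin{equation}\label{eq:ball}
\ip{pu}{\Delta_\xi}\ge\tfrac12\beta_\xi\|\Delta_\xi\|^2,\qquad\ip{qv}{\Delta_\eta}\ge\tfrac12\beta_\eta\|\Delta_\eta\|^2.
\end{equation}
Write $\varepsilon_x=\|x'-x\|$ and $\varepsilon_\omega=\|\omega'-\omega\|$. If $(\xi',\eta')$ is optimal for $(x',\omega')$, then $\ip{x'+\eta'}{\Delta_\xi}\le0$. Since $pu=x+\eta$, \eqref{eq:ball} then yields
\begin{equation}\label{eq:xi}
\|\Delta_\xi\|\le\frac2{\beta_\xi}\big(\varepsilon_x+\|\Delta_\eta\|\big),\qquad\text{where }\frac1{\beta_\xi}\le2MW\text{ by \eqref{eq:node}}.
\end{equation}
If a radius is zero, the corresponding $\Delta$ vanishes. Both claims then follow from the remaining inequality in \eqref{eq:ball} and, when $R_\xi>0$, from \eqref{eq:xi}.

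Otherwise let $\gamma=1/(\beta_\xi\beta_\eta)\le\chi/(1+\chi)$ and $n^2=\beta_\xi\|\Delta_\xi\|^2+\beta_\eta\|\Delta_\eta\|^2$. As $|\ip{\Delta_\xi}{\Delta_\eta}|\le\sqrt\gamma\,n^2/2$,
\[
\mathcal E\ge\frac{1-\sqrt\gamma}{2}n^2\ge\frac{1-\gamma}4n^2\ge0,
\]
which proves optimality. If $(\xi',\eta')$ is optimal for $(x',\omega')$, comparing it with $(\xi,\eta)$ gives
\[
\mathcal E\le\varepsilon_x\|\Delta_\xi\|+\varepsilon_\omega\|\Delta_\eta\|\le\big(\varepsilon_x/\sqrt{\beta_\xi}+\varepsilon_\omega/\sqrt{\beta_\eta}\big)n.
\]
Hence $\|\Delta_\eta\|\le n/\sqrt{\beta_\eta}\le\frac4{1-\gamma}(\varepsilon_x+\varepsilon_\omega/\beta_\eta)$. Substituting in \eqref{eq:xi},
\[
\|\Delta_\xi\|\le\frac{10\,\varepsilon_x}{(1-\gamma)\beta_\xi}+\frac{8\gamma}{1-\gamma}\varepsilon_\omega\le20(1+\chi)MW\varepsilon_x+8\chi\varepsilon_\omega.\qedhere
\]
\end{proof}

\subsection{From Policies to Paths}

We first record that, for $1\le j<h$,
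\begin{equation}\label{eq:prod}
\|F_h^\pi\cdots F_{j+1}^\pi\|_{\mathrm{op}}\le M.
\end{equation}
Indeed, the transpose maps a vector $g$ to $\mu_jf$, where $f(s)=\E_\pi[\ip{\phi_h(s_h,a_h)}{g}\mid s_{j+1}=s]$, and $\|f\|_\infty\le\|g\|$.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\emph{Norms.} Let $m_h=\|\Vh_h^\pi\|_\infty$. We have $\|w_h\|\le\sqrt d+R_{\xi,h}+Mm_{h+1}$, so Lemma~\ref{lem:dec} gives
\[
m_h\le m_{h+1}+1+R_{\xi,h}+R_{\eta,h}\|w_h\|\le(1+MR_{\eta,h})m_{h+1}+2N^2.
\]
Thus $m_h\le2N^3\kappa$ and $\|w_h\|\le W$. Also $\|y_h\|\le N\le W$.

\emph{Polar form.} At each step we can write $y=pu$, $w=qv$, $\xi=-R_\xi u$ and $\eta=-R_\eta v$ with $p,q\ge0$ and unit $u,v$. This follows from \eqref{eq:br} in three cases.
\begin{itemize}
\item If $R_\xi R_\eta>0$, finite sensitivity makes $y$ and $w$ nonzero.
\item If $R_\eta=0$, then $y=x\ne0$, and $v$ is arbitrary when $w=0$.
\item If $R_\xi=0$, then $u$ is arbitrary when $y=0$. When $w=0$, first move $\eta$ to the boundary of its ball, which changes no value function.
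\end{itemize}
The first inequality in \eqref{eq:node} follows from $\chi_h(\pi)\le\chi_h$. For the second, if $R_\eta\le1/(2M)$, then $p\ge\|x\|-R_\eta\ge1/(2M)$ and $R_\xi\le W$. Otherwise $R_\xi\le pq/R_\eta\le2MWp$.

\emph{Rounding.} Round $p,q$ up to positive multiples of $\zeta$, which preserves \eqref{eq:node}, and round $u,v$ to the net. Each of $x,\omega,w$ moves by at most $(1+W+N)\zeta\le2W\zeta$, and $V_z^\pi$ moves by at most $3W\zeta$.

Before rounding, all residuals under $\pi$ vanish and $\omega_H=\nu_H$. Afterwards, by \eqref{eq:prod} and Assumption~\ref{as:1}, each residual is at most $9MW\zeta\le\delta$, and the terminal test holds. By Section~\ref{sec:cost}, the rounded nodes form a complete path. By Lemmas~\ref{lem:dec} and~\ref{lem:stab}, its weight is within $H\cdot3N\cdot2W\zeta\le\delta$ of $J(\pi)$.
\end{proof}

\subsection{From Paths to Policies}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
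Let $z_1,\dots,z_H$ be the path. Tildes denote the vectors encoded by $z_h$, and plain letters denote the exact evaluation of $\pi$. Since $x_h=F_h^\pi x_{h-1}$, unrolling the first component of \eqref{eq:res} and using \eqref{eq:prod} gives
\[
\|x_h-\tilde x_h\|\le2\delta HM\le2N^2\delta.
\]
Let $\tilde V_h=V_{z_h}^\pi$, $\tilde V_{H+1}=0$, $E_h=\|\Vh_h^\pi-\tilde V_h\|_\infty$ and $\varepsilon_h=\|\omega_h-\tilde\omega_h\|$. By the second component of \eqref{eq:res} and the terminal test, $\omega_h-\tilde\omega_h$ is within $2\delta$ of $\mu_h(\Vh_{h+1}^\pi-\tilde V_{h+1})$. Hence
\[
\varepsilon_h\le ME_{h+1}+2\delta,\qquad|\ip{\phi_h^\pi(s)}{\omega_h-\tilde\omega_h}|\le E_{h+1}+2\delta,
\]
where the second bound uses that $P_h$ is stochastic. Lemma~\ref{lem:stab} and $1+\chi_h\le1+L_h\le\kappa$ give
\[
\|\xi_h-\tilde\xi_h\|\le40N^3\kappa W\delta+8\chi_h\varepsilon_h.
\]
By \eqref{eq:br}, $\Vh_h^\pi-\tilde V_h=\ip{\phi_h^\pi}{w_h-\tilde w_h}-R_{\eta,h}(\|w_h\|-\|\tilde w_h\|)$. Therefore
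\begin{align*}
E_h&\le E_{h+1}+2\delta+R_{\eta,h}\varepsilon_h+(1+R_{\eta,h})\|\xi_h-\tilde\xi_h\|\\
&\le E_{h+1}+2\delta+L_h\varepsilon_h+14W^2\delta\ \le\ (1+ML_h)E_{h+1}+15W^2\delta.
\end{align*}
It follows that $E_h\le15H\kappa W^2\delta$ and $\varepsilon_h\le16N^2\kappa W^2\delta$. By Lemma~\ref{lem:dec},
\[
\Big|J(\pi)-\sum_h\ell_h(\tilde x_h,\tilde\omega_h)\Big|\le4N^4\delta+16N^4\kappa W^2\delta\le6W^3\delta.\qedhere
\]
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Lemmas~\ref{lem:round} and~\ref{lem:sound} give $J(\out)\ge J(\pi)-\delta-6W^3\delta\ge J(\pi)-\epsilon$. The cost was bounded in Section~\ref{sec:cost}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the optimal policy, the second term in Proposition~\ref{prop:chi} is at least $\|\omega\|(\|x\|/2-R_\eta)\ge R_\xi/(3M)$. So its sensitivity is at most $3MR_{\eta,h}$. These budgets sum to at most $1$, and $R_{\eta,h}\le1/3$, so $\log\kappa\le M\sum_hL_h\le\frac13+\frac{32}3M\le11M$. If $R_{\xi,h}\equiv0$, every policy has sensitivity zero.
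\end{proof}

\section{The Optimal Bias in Polynomial Time}\label{app:bias}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:pg}]
Fix $\pi$, and use the superscript $k$ for $\pi^k$. Inserting $(\xi_h^k,\eta_h^k)$ into the minimum in Lemma~\ref{lem:dec} gives
\[
J(\pi)\le\sum_h\big(\ip{x_h^\pi}{\nu_h+\xi_h^k}+\ip{\eta_h^k}{w_h^k}\big)+\sum_h\ip{\eta_h^k}{\omega_h^\pi-\omega_h^k}.
\]
The second sum is at most $B$. The first is the nominal return of $\pi$ for the rewards $\widetilde r^{\,k}$, for which $\pi^k$ has return $J(\pi^k)$ and $Q$-function $\Qh^k$. The ordinary performance difference identity \cite{kakade} therefore yields
\[
J(\pi)-J(\pi^k)\le\sum_h\E_{s\sim\rho_h^\pi}\ip{\Qh_h^k(s,\cdot)}{\pi_h(\cdot|s)-\pi_h^k(\cdot|s)}+B.
\]
Each $\widetilde r_h^{\,k}$ ranges over an interval of length $1+2R_{\xi,h}$, so each $\Qh_h^k$ ranges over an interval of length $\sigma$. For such gain vectors, exponential weights has regret at most $(\log A)/\alpha+\alpha K\sigma^2/8$ \cite[Theorem~2.2]{cbl}. Apply this at each $(h,s)$, average over $k$, and take the supremum over $\pi$. This proves the first bound.

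Now assume Assumption~\ref{as:2} and $b\le H$. Then $\sigma\le2H$, which gives the stated rate. Let $X=\sum_hR_{\xi,h}$ and, for any policy, $c_h=\sum_{\tau\ge h}R_{\eta,\tau}\|w_\tau\|$. By Lemma~\ref{lem:dec} and \eqref{eq:br}, $-X-c_h\le\Vh_h\le H+X$. Splitting into positive and negative parts,
\[
\|\mu_h\Vh_{h+1}\|\le(H+2X+c_{h+1})\sqrt d/H.
\]
We claim that $2X+c_h\le H$, which is clear for $h=H+1$. If it holds at all later indices, then $\|w_\tau\|\le3\sqrt d+R_{\xi,\tau}$ for $\tau\ge h$, and so $2X+c_h\le b\le H$. Thus $\|\mu_h\Vh_{h+1}\|\le2\sqrt d$ for every policy, and $D_h\le4\sqrt d$.
\end{proof}

\subsection{Lower Bound}

In all reductions the available states and actions may vary with the step and the state. Adding duplicate actions, and duplicate states with zero factor $\mu$, restores common sets without changing $J$.

We use the hardness of bounded-degree Label Cover \cite{almss,feige,raz}. For every $\delta>0$ there is an integer $C$ for which the following is $\mathsf{NP}$-hard. Given $m$ two-variable constraints over an alphabet of size at most $C$, with each variable in at most $C$ constraints, distinguish whether all can be satisfied (YES) or at most $\delta m$ can (NO).

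\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix a rational $0<\delta\le\theta/100$.

\emph{The graph.} Let the group $U_i$ consist of the satisfying assignments of constraint $i$. Let $U$ be the disjoint union of the groups, and join two vertices if they disagree on a variable. The edge set has $|E|\le\Delta m$, where $\Delta=C^5$. We may assume that $E$ and all groups are nonempty.

In the YES case, an independent set meets every group. In the NO case, an independent set meets at most $\delta m$ groups. Deleting one endpoint of each spanned edge then shows that
\begin{equation}\label{eq:groups}
\#\{i:I\cap U_i\ne\emptyset\}\le\delta m+\#\{e\in E:e\subseteq I\}\qquad\text{for all }I\subseteq U.
\end{equation}

\emph{The MDP.} Let $t=\lfloor(H-1)/2\rfloor$ and $T=H-t-1$, so that $H^2\le9tT$. Set
\[
\lambda=\min\{\delta/2,1/\Delta\},\quad L=\lceil H|U|/\delta\rceil,\quad d=H^2(L+1)^2,\quad R_{\eta,h}=R=\frac{\lambda}{tL},\quad R_{\xi,h}=0.
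\]
\begin{itemize}
\item At steps $h\le t$ there are the initial state $\sv$ and $L^2$ unvisited copies of a state $\su$. Each stays put until step $t$. Then $\sv$ moves to a uniform edge, and each copy of $\su$ moves to a uniform group.
\item At step $t+1$, an edge or a group chooses one of its vertices and moves there.
\item At step $t+2$, a vertex chooses a bit. That bit is stored in the state and paid at each of the $T$ steps $t+2,\dots,H$. All earlier rewards are zero.
\end{itemize}
In the three phases, the features are basis vectors indexed by the state, the chosen vertex and the bit, respectively. They use $n_h=L^2+1$, $|U|$ and $2$ coordinates. The factors list the corresponding transition laws and rewards, and all other coordinates are zero. Assumption~\ref{as:2} holds because $H\sqrt{n_h}\le\sqrt d$. Also,
\begin{equation}\label{eq:sizes}
\sum_h\sqrt{n_h}\le tL+H|U|\le(1+\delta)tL,\qquad\sqrt d\,HR\le9(1+\delta)\lambda T.
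\end{equation}
In particular $b=6\sqrt d\,HR\le H$.

\emph{Robust values.} By Lemma~\ref{lem:dec}, $\Vh_h$ is the nominal value minus $c_h=R\sum_{\tau\ge h}\|\omega_\tau\|$. Each used coordinate of $\omega_h$ is a nominal $Q$-value in $[0,T]$, minus $c_{h+1}$. Backward induction with \eqref{eq:sizes} shows that $c_h\le(1+\delta)\lambda T\le\delta T$ and that these coordinates lie in $[-\delta T,T]$. Consequently $B\le(1+\delta)^2\lambda T$, and
\begin{equation}\label{eq:max}
\max\{(1-\theta)B,\ \tfrac1{10}\sqrt d\,HR\}\le(1-7\delta)\lambda T.
\end{equation}
Let $Tg_\sv$ and $Tg_\su$ be the nominal values of $\sv$ and $\su$. For $h\le t$ we have $\|\omega_h\|\ge LT(g_\su-\delta)$. Thus
\[
J(\pi)=Tg_\sv-c_1\le T\Psi(\pi),\qquad\Psi(\pi):=g_\sv-\lambda(g_\su-\delta),
\]
and $\Psi$ can be computed exactly in polynomial time.

\emph{The YES case.} Choose bit $0$ exactly on an independent set that meets every group. Let edges choose a vertex with bit $1$ and groups a vertex with bit $0$. Then $g_\sv=1$ and $g_\su=0$, so $c_1\le RT(tL\delta+H|U|)\le2\delta\lambda T$. Hence $J^*\ge T(1-2\delta\lambda)$.

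\emph{The NO case.} Let $z_v$ be the probability of bit $0$ at vertex $v$. Integrating \eqref{eq:groups} over the sets $\{v:z_v>s\}$, $s\in[0,1]$, gives
\[
m(1-g_\su)\le\sum_i\max_{v\in U_i}z_v\le\delta m+\sum_{e\in E}\min_{v\in e}z_v\le\delta m+\Delta m(1-g_\sv).
\]
Since $\lambda\Delta\le1$, every policy has $\Psi\le1-(1-2\delta)\lambda$.

\emph{Conclusion.} Take $\epsilon_0=\delta\lambda T$, which depends only on $H$ and $\theta$. By \eqref{eq:max}, the assumed algorithm has expected error at most $(1-6\delta)\lambda T$. By Markov's inequality, its error is at most $(1-5\delta)\lambda T$ with probability at least $\delta$. In the YES case this event gives $\Psi(\out)\ge1-(1-3\delta)\lambda$, which is impossible in the NO case. Hence $\mathsf{NP}=\mathsf{RP}$.
\end{proof}

\section{The Cost of Removing the Bias}\label{app:cost}

\subsection{Dependence on the Rank}

In Multicolored Clique we are given nonempty sets $E_{ij}\subseteq[n]^2$ for $1\le i<j\le k$, with $k\ge3$, and seek $u_1,\dots,u_k$ with all $(u_i,u_j)\in E_{ij}$. Under ETH this cannot be decided in time $f(k)n^{o(k)}$ for any computable $f$ \cite[Chapter~14]{cygan}.

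\begin{proof}[Proof of Theorem~\ref{thm:cost}, first part]
For $u\in[n]$ and $z\in[0,1]^n$, let
\begin{equation}\label{eq:cu}
c_u(z)=u^2+\sum_v(2v-1-2u)z_v=\sum_v|2v-1-2u|\,\big|z_v-\mathbf1\{v\le u\}\big|.
\end{equation}
This is nonnegative, vanishes at the indicator of $[u]$, and satisfies $c_u(z)+c_{u'}(z)\ge1$ for $u\ne u'$. Set $d=36(2k+3)$ and $\tau=1/(4kn^2)$.

\emph{Step 3.} Each state $(l,v)\in[k]\times[n]$ chooses a reward in $\{0,1\}$, with mean $z_{lv}$. A sink $\bot$ pays $0$, and all states move to $\bot$. Two basis vectors serve as features.

\emph{Step 2.} Write $\mathbf1_s$ for a point mass. Let $P^0$ put mass $1/(2kn)$ on each $(l,v)$ and mass $1/2$ on $\bot$, and let
\[
\sigma_l=\frac1n\sum_v(\mathbf1_{(l,v)}-\mathbf1_\bot),\qquad\sigma_l'=\frac1{n^2}\sum_v(2v-1)(\mathbf1_{(l,v)}-\mathbf1_\bot).
\]
The sink pays $0$ and stays. A state $\su$ pays $1$ and moves by $P^0$; call its value $g$. For each $i<j$, a pair state has the actions $(u_i,u_j)\in E_{ij}$, with reward and transition law
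\[
1-\tau(u_i^2+u_j^2),\qquad P^0+\tau\sum_{l\in\{i,j\}}(2nu_l\sigma_l-n^2\sigma_l').
\]
This is a probability law, because the masses of $2n$ states $(l,v)$ change by at most $1/(2kn)$ each. By \eqref{eq:cu}, the action has value $g-\tau(c_{u_i}(z_i)+c_{u_j}(z_j))$.

As the feature, take half of the vector that lists the reward and the coefficients of $\mathbf1_\bot,P^0,\sigma_l,\sigma_l'$. Its norm is at most $1$. The factors are $\nu_2=2e_1$ and $\mu_2=2(0,\mathbf1_\bot,P^0,(\sigma_l,\sigma'_l)_l)$. For $0\le V\le3$, each of the $2k+3$ used coordinates of $\mu_2V$ is at most $6$ in absolute value, as Assumption~\ref{as:2} requires.

\emph{Step 1.} Rewards are zero. The initial state has feature $e_1$. It moves to a uniform pair state with probability $p=2d/(d^2-1)$, and otherwise to $\bot$. A second state has feature $e_2$ and moves to $\su$. The only nonzero radius is $R_{\eta,1}=2d/(d^2+1)=p/\sqrt{1+p^2}$, so $b\le12/\sqrt d\le3$.

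Let $\bar c$ be the expectation of $c_{u_i}(z_i)+c_{u_j}(z_j)$ at a uniform pair state, and let $g'=g-\tau\bar c$. By Cauchy--Schwarz,
\[
J=pg'-\frac{p}{\sqrt{1+p^2}}\sqrt{(pg')^2+g^2}\le pg'-\frac{p(p^2g'+g)}{1+p^2}\le-\frac{p\tau\bar c}2,
\]
and $J=0$ when $\bar c=0$.

If a clique exists, then $\bar c=0$ is attainable and $J^*=0$. With $\epsilon=p\tau/(2k^2)$, every $\epsilon$-optimal policy then has $\bar c\le1/k^2$. If none exists, every choice of actions at the pair states gives some index two different labels, so every policy has $\bar c\ge1/\binom k2>1/k^2$. Thus an $\epsilon$-optimal policy decides the problem. Since $d=O(k)$ and $|I|/\epsilon$ is polynomial in $nk$, the claim follows.
\end{proof}

\subsection{Dependence on the Sensitivity}

\begin{proof}[Proof of Theorem~\ref{thm:cost}, second part]
We reduce from Partition \cite{karp}: given positive rationals $a_1,\dots,a_n$ with sum $1$ and common denominator $Q$, decide whether a subset sums to $1/2$. Let $H=n+4$ and $\tau=1/(4nQ)$. The nonzero radii are $R_{\eta,1}=R_{\xi,2}=R_{\eta,2}=1$.

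\emph{Steps $3,\dots,H$.} The states are $0,1,Z,Y_0,Y_+,Y_-$. States $0$ and $1$ are absorbing, and the only reward is $1$, paid in state $1$ at step $H$. State $Z$ chooses to move to $0$ or $1$. Let $z_i$ be its probability of choosing $1$ at step $i+3$.

At step $i+2$, for $i\in[n]$, state $Y_0$ moves to $Z$ with probability $a_i/(a_i+\dots+a_n)$ and otherwise stays. Each $Y_\pm$ exits with probability $1/(n-i+1)$ and otherwise stays. Its action decides whether the exit leads to $Z$ or to a uniform state in $\{0,1\}$. Unspecified transitions are self-loops. The features are the next-state laws, with $\mu_h(s)$ the basis vector of $s$, so $d=6$ and $M=\sqrt6$ suffice.

We have $\Vh_3(Y_0)=\sum_ia_iz_i$ and $\Vh_3(Y_\pm)=\frac1n\sum_iy_i^\pm$, where the policy may place each $y_i^\pm$ anywhere between $z_i$ and $1/2$. Define $f=(f_1,f_2)$ by
\[
f_1=\Vh_3(Y_0)-\tfrac12,\qquad f_2=\tfrac12-\Vh_3(Y_+)+\Vh_3(Y_-)\ge\frac1n\sum_i\min\{z_i,1-z_i\}.
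\]
If a partition exists, some policy has $f=0$. Otherwise, rounding $z$ to a binary vector gives $1/(2Q)\le|f_1|+nf_2$, so every policy has $\|f\|\ge\tau$.

\emph{Step 2.} States $\sv$ and $\su$ have features $e_1$ and $e_2$. For a small rational constant $c>0$, let
\[
\nu_2=e_1+c(\tau e_2-\tfrac12e_3+\tfrac12e_4),\qquad\mu_2(0)=e_1+e_2,\quad\mu_2(Y_0)=ce_3,\quad\mu_2(Y_\pm)=\mp ce_4,
\]
with $\mu_2=0$ elsewhere. The rewards lie in $[0,1]$, both states move to $0$, and Assumption~\ref{as:1} holds with $M=\sqrt6$.

\emph{Step 1.} States $\sv$ and $\su$ have features $e_1$ and $e_2$, pay $0$ and stay put. The initial state is $\sv$.

\emph{The inner program at step 2.} Here $x_2=e_1$ and $\omega_2=e_1+t$, where $t=c(\tau e_2+f_1e_3+f_2e_4)$ and $0<\|t\|\le2c$. By Proposition~\ref{prop:chi}, the sensitivity is finite. In the orthonormal basis $(e_1,\hat t)$, where $\hat t=t/\|t\|$, \eqref{eq:polar} gives
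\[
e_1=pu+v,\qquad e_1+t=u+qv,\qquad pq>1,\qquad\det(u,v)>0.
\]
These quantities are bounded. Any limit point as $\|t\|\to0$ has $e_1=pu+v=u+qv$, $pq\ge1$ and $\det(u,v)\ge0$. If $u$ and $v$ were collinear, both would be $\pm e_1$, and $p,q>0$ would force $u=v=-e_1$, which is impossible. So they are independent. This gives $p=q=1$ and $v=\frac12e_1+\frac{\sqrt3}2\hat t$. Hence $w_2=\frac12e_1+\frac{\sqrt3}2\hat t+o(1)$ as $c\to0$, uniformly over instances and policies.

\emph{Conclusion.} We have $\Vh_2(\sv)=\ip{e_1}{w_2}-\|w_2\|$ and $\Vh_2(\su)=\ip{e_2}{w_2}-\|w_2\|$. Therefore, with $s=\tau/\sqrt{\tau^2+\|f\|^2}$,
\[
J=\Vh_2(\sv)-\sqrt{\Vh_2(\sv)^2+\Vh_2(\su)^2}=\Phi(s)+o(1),\qquad\Phi(s)=-\tfrac12-\sqrt{\tfrac14+\big(1-\tfrac{\sqrt3}2s\big)^2}.
\]
The function $\Phi$ increases on $[0,1]$, and $\Phi(1)-\Phi(1/\sqrt2)>0.11$. Fix $c$ so that the $o(1)$ term is below $0.005$ in absolute value. If a partition exists, every $\frac1{10}$-optimal policy then has $s>1/\sqrt2$, that is, $\|f\|<\tau$. Computing $f$ for such a policy therefore decides Partition.
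\end{proof}

\end{document}
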